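\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Stabilization Beyond Diagonalization and Beyond Linear Feedback for Discrete Ensembles of Unstable Oscillators}
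\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study countably many scalar systems $\dot x_n=a_nx_n+b_nu$ that share one input. The state space is $\ell^2$, and $(a_n)$ is a bounded complex sequence with $\re a_n>0$. We show that diagonalizing feedback, static linear feedback, and nonlinear feedback stabilize three strictly increasing classes of such ensembles. The differences are measured by one function $\Pi(R)$, the supremum of the products in Ackermann's formula for the poles $-\bar a_n$, truncated at hyperbolic distance $R$. A stable diagonalizable closed loop, or a coercive quadratic Lyapunov function, requires $\Pi$ to be bounded. Stabilization by static linear feedback requires $\Pi(R)=O(R)$ and $\sum_n\re a_n<\infty$. The exponent is sharp: for every $\theta\in(0,1)$, we construct an ensemble with $\Pi(R)\geq cR^\theta$ that Ackermann's feedback asymptotically stabilizes. Stabilization by arbitrary controls requires $\log\Pi(R)=O(R)$. We construct an ensemble that attains this rate up to a factor $\log R$. It is globally asymptotically stabilized by an infinite-dimensional nonlinear dynamic feedback, but no linear controller stabilizes it, not even a dynamic or time-varying one. Both constructions necessarily use nonreal $a_n$.
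\end{abstract}

\section{Introduction}
In ensemble control, one signal is broadcast to every member of a large population of systems. When infinitely many members are unstable, the population cannot be stabilized at an exponential rate, and the location of the closed-loop poles no longer decides whether trajectories stay bounded. Chen~\cite{Chen} and Bosnich and Chen~\cite{BC} overcame this difficulty by designing feedback for which the closed loop is diagonalizable. The paper~\cite{BC} ends by asking whether its conditions for diagonalization are already necessary for stabilization. Behind this lies a general question: how much instability can one input remove, and does the answer depend on the kind of controller? In this paper, we address that question for ensembles whose members may oscillate as well as grow.

\subsection{Problem formulation}
A \textit{discrete linear ensemble system} is a family $\dot x_n=a_nx_n+b_nu$, $n\in\N$, with a common locally integrable input $u:[0,\infty)\to\C$. Throughout the paper the state space is $\ell^2$, with norm $\|\cdot\|$ and standard basis $(e_n)$, and we take $(a_n)\in\ell^\infty$ and $b=(b_n)\in\ell^2$. With $A=\diag(a_1,a_2,\ldots)$, the ensemble reads
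\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+bu(t).
\end{equation}
As in~\cite{Chen,BC}, every individual system is unstable. Those papers take $a_n$ real, and we do not.

\begin{assumption}\label{ass}
For all $n\in\N$, it holds that $\alpha_n:=\re a_n>0$.
\end{assumption}

A gain $k\in\ell^2$ defines the feedback $u=kx=\sum_nk_nx_n$ and the closed-loop generator $T_k:=A+bk$. We call $T_k$ \textit{stable} if $\sup_{t\geq0}\|e^{tT_k}\|<\infty$, and \textit{asymptotically stable} if, in addition, $e^{tT_k}x\to0$ for all $x$. We write $H$ for the closed left half-plane and $\C_+$ for its complement.

\begin{definition}\label{def}
System~\eqref{eq:sys} is
\begin{enumerate}
\item \textbf{feedback diagonalizable} if some $T_k$ is similar to a diagonal operator with entries in $H$;
\item \textbf{quadratically stabilizable} if $T_k^*P+PT_k\leq0$ for some $k$ and some bounded, positive, boundedly invertible operator $P$;
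\item \textbf{feedback stabilizable} if some $T_k$ is stable;
\item \textbf{open-loop stabilizable} if there is an $M$ such that each $x(0)\in\ell^2$ admits an input with
\begin{equation}\label{eq:M}
\|x(t)\|\leq M\|x(0)\|\quad\text{for all }t\geq0.
\end{equation}
\end{enumerate}
\end{definition}

Each property implies the next; for the first implication, take $P=Q^*Q$ with $QT_kQ^{-1}$ diagonal. The definition asks only for bounded trajectories, which makes our necessary conditions stronger. In our constructions, trajectories also converge to zero.

\subsection{Literature review}
For exponential stabilization in Hilbert space, the kind of controller does not matter. If each initial state admits a square integrable input and trajectory, then the Riccati equation supplies an exponentially stabilizing linear feedback~\cite[Chapter 6]{CZ}. When $A$ is bounded, the Lyapunov equation then supplies a coercive quadratic Lyapunov function. Exponential stabilization is impossible under Assumption~\ref{ass}, because feedback of finite rank does not move the essential spectrum; see~\cite{Tri} and, for continuum ensembles,~\cite{SW}. Ober~\cite{Ober} gave systems that can be stabilized asymptotically but not exponentially. Nonlinear dynamic feedback can be necessary for uncertain linear plants~\cite{SHW}, whereas our plant is known exactly.

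On the operator side, Foguel~\cite{Fog} and Packel~\cite{Pac} constructed power bounded operators and bounded semigroups that are not similar to contractive ones. Nikolski and Treil~\cite{NT} showed that linear resolvent growth does not make a rank-one perturbation of a unitary operator similar to a normal one. These results concern a single operator. Our problem is to find a pair $(A,b)$ for which one $T_k$ is stable while \textit{no} $T_k$ has a coercive quadratic Lyapunov function.

We use several known tools. The linear bound on $\Pi$ below rests on Peller's logarithmic estimate~\cite{Pel}, in the semigroup form of~\cite{BGT}. The passage from mean-square bounds to stability goes back to van Casteren~\cite{vC}; see also~\cite{Gom}. We also use Bode's integral~\cite{FL}, Muckenhoupt weights~\cite{CF,CR}, and Kashin representations for partial Fourier matrices~\cite{RV,LV}.

\subsubsection{Results from the prior work}
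The infinite Ackermann formula of~\cite{Chen}, applied to the reflected poles $-\bar a_n$, gives the gain
\begin{equation}\label{eq:gain}
k^\circ_n:=-\frac{2\alpha_n\pi_n}{b_n},\qquad\text{where }\ \pi_n:=\prod_{m\neq n}\frac{a_n+\bar a_m}{a_n-a_m}.
\end{equation}
Following~\cite{BC}, a positive sequence $(y_n)$ \textit{uniformly exponentially decays} if $y_m/y_n\leq Cr^{m-n}$ for all $m\geq n$, with constants $C>0$ and $r\in(0,1)$. For the gain~\eqref{eq:gain}, the main results of that paper specialize as follows.

\begin{theorem}[{\cite[Theorems 1.4 and 1.5]{BC}}]\label{thm:BC}
Let $(a_n)$ be positive and strictly decreasing, and let $b_n\neq0$ for all $n$. Then $k^\circ\in\ell^2$ and $T_{k^\circ}$ is diagonalizable, with eigenvalues $-a_n$, if and only if $\sup_na_{n+1}/a_n<1$ and both $(|b_n|)$ and $(a_n/|b_n|)$ uniformly exponentially decay.
\end{theorem}

A central step in~\cite{BC} is a bound on Ackermann's products that is uniform in $n$. We will determine what replaces this bound when diagonalization is given up.

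\subsection{Main results}
Let $d$ be the hyperbolic distance on $\C_+$ associated with the metric $|dz|/\re z$. It satisfies
\begin{equation}\label{eq:hyp}
\sinh\frac{d(z,w)}2=\frac{|z-w|}{2\sqrt{\re z\re w}},\qquad
\cosh\frac{d(z,w)}2=\frac{|z+\bar w|}{2\sqrt{\re z\re w}}.
\end{equation}
Thus the $m$th factor of $\pi_n$ has modulus $\coth(d(a_m,a_n)/2)>1$. For $R\geq1$, we define
\[
\Pi(R):=\sup_{n\in\N}\ \prod_{\substack{m\neq n\\ d(a_m,a_n)\leq R}}\left|\frac{a_n+\bar a_m}{a_n-a_m}\right|\in[1,\infty].
\]
This nondecreasing function measures how densely the unstable poles are packed, and it does not involve $b$. Its boundedness is Carleson's interpolation condition~\cite{Car}. Our first question is the following:
\begin{enumerate}[(Q1)]
\item How fast can $\Pi$ grow for each notion of stabilizability in Definition~\ref{def}?
\end{enumerate}

\begin{theorem}\label{thm:nec}
Let Assumption~\ref{ass} hold. If system~\eqref{eq:sys} is open-loop stabilizable, then
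\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3.25em]
\item\label{C1} $\Pi(R)\leq e^{CR}$ for all $R\geq1$, where $C$ depends only on the constant $M$ in~\eqref{eq:M}.
\end{enumerate}
If $k\in\ell^2$ satisfies $\|e^{tT_k}\|\leq M$ for all $t\geq0$, then
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3.25em,start=2]
\item\label{C2} $\Pi(R)\leq CR$ for all $R\geq1$, where $C$ depends only on $M$;
\item\label{C3} $\sum_n\alpha_n\leq-\re(kb)$.
\end{enumerate}
If the system is quadratically stabilizable, in particular if it is feedback diagonalizable, then
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3.25em,start=4]
\item\label{C4} $\Pi$ is bounded.
\end{enumerate}
\end{theorem}

The gaps between these bounds lead to two further questions:
\begin{enumerate}[label=(Q\arabic*),start=2]
\item Can a linear feedback stabilize an ensemble that is not feedback diagonalizable?
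\item Can a nonlinear feedback stabilize an ensemble that no linear controller stabilizes?
\end{enumerate}
Both answers are affirmative. The next theorem also shows that the exponent of $R$ in~\ref{C2} cannot be lowered.

\begin{theorem}\label{thm:lin}
For every $\theta\in(0,1)$, there is an ensemble satisfying Assumption~\ref{ass} such that
\begin{enumerate}
\item $k^\circ\in\ell^2$ and $T_{k^\circ}$ is asymptotically stable;
\item $\Pi(R)\geq cR^\theta$ for some $c>0$ and all $R\geq1$.
\end{enumerate}
Consequently, this ensemble is neither feedback diagonalizable nor quadratically stabilizable.
\end{theorem}

Our last theorem shows that the exponent $CR$ in~\ref{C1} is optimal up to a factor $\log R$.

\begin{theorem}\label{thm:nonlin}
There is an ensemble satisfying Assumption~\ref{ass} with the following properties:
\begin{enumerate}
\item There are a Banach space $Z$, a generator $L$ of a $C_0$-semigroup on $Z$, a functional $D\in Z^*$, and a continuous, positively homogeneous map $\Phi:\ell^2\times Z\to Z$ such that
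\begin{equation}\label{eq:dyn}
\dot x=Ax+bDw,\qquad\dot w=Lw+\Phi(x,w)
\end{equation}
has a unique mild solution on $[0,\infty)$ for each initial condition. All solutions converge to zero and satisfy $\|x(t)\|+\|w(t)\|_Z\leq C(\|x(0)\|+\|w(0)\|_Z)$ with a common constant $C$.
\item There is no linear map $x(0)\mapsto u$ from $\ell^2$ to the locally integrable functions for which~\eqref{eq:M} holds with some $M$.
\item $\sum_n\alpha_n=\infty$, and $\Pi(R)\geq e^{cR/\log R}$ for some $c>0$ and all large $R$.
\end{enumerate}
\end{theorem}

Taking $w(0)=0$ in item 1 shows that this ensemble is open-loop stabilizable. A linear controller started from rest produces an input that is linear in $x(0)$. Hence item 2 excludes all linear controllers, including dynamic and time-varying ones.

Both constructions need oscillation: for positive $a_n$, the four properties in Definition~\ref{def} coincide (Remark~\ref{rem:real}). Theorems~\ref{thm:nec}, \ref{thm:lin}, and~\ref{thm:nonlin} are proved in \S\ref{sec:nec}, \S\ref{sec:lin}, and \S\ref{sec:nonlin}, respectively. We write $\cR_T(z):=(z-T)^{-1}$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cf\leq g\leq Cf$.

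\section{Proof of Theorem~\ref{thm:nec}}\label{sec:nec}
The starting point is that some moments of a bounded trajectory do not depend on the input.

\begin{lemma}\label{lem:mom}
Let $x$ be a bounded trajectory of~\eqref{eq:sys}. If $m\neq n$ and $b_m\neq0$, then
\[
(a_m-a_n)\int_0^\infty e^{-a_mt}x_n(t)\,dt=x_n(0)-\frac{b_n}{b_m}x_m(0).
\]
\end{lemma}

\begin{proof}
The bounded function $y=x_n-(b_n/b_m)x_m$ satisfies $\dot y-a_my=(a_n-a_m)x_n$. Multiply by $e^{-a_mt}$ and integrate over $[0,\infty)$.
\end{proof}

We derive~\ref{C1} in \S\ref{sub:C1}, then~\ref{C2} and~\ref{C4} in \S\ref{sub:C2}, and finally~\ref{C3} in \S\ref{sub:C3}.

\subsection{Proof of~\ref{C1}}\label{sub:C1}
Every $b_n$ is nonzero, since otherwise $x_n(t)=e^{a_nt}x_n(0)$ for all inputs. Lemma~\ref{lem:mom} with $x(0)=e_m$ gives
\[
\alpha_m|b_n|\leq M|b_m||a_m-a_n|,\quad\text{for }m\neq n.
\]
Multiplying this by the same inequality with $m$ and $n$ exchanged, we get $\alpha_m\alpha_n\leq M^2|a_m-a_n|^2$. By~\eqref{eq:hyp}, $d(a_m,a_n)\geq d_0$ for some $d_0>0$ depending only on $M$. The hyperbolic discs of radius $d_0/2$ around the $a_m$ are therefore disjoint. A disc of radius $R$ has area $2\pi(\cosh R-1)$, so
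\begin{equation}\label{eq:count}
\#\{m\mid d(a_m,a_n)\leq R\}\leq Ce^R,\quad\text{for all }n\in\N\text{ and }R\geq0.
\end{equation}
Since $\log\coth(t/2)\leq Ce^{-t}$ for $t\geq d_0$, the indices with $l<d(a_m,a_n)\leq l+1$ contribute at most $C$ to the logarithm of the product defining $\Pi$. Summing over the integers $0\leq l\leq R$ proves~\ref{C1}.\qed

\begin{remark}\label{rem:real}
Suppose that the system is open-loop stabilizable and that all $a_n$ are positive. By the separation just proved, we can order them so that $\sup_na_{n+1}/a_n<1$. For $x(0)=e_m$, the vector $\int_0^\infty e^{-a_mt}x(t)\,dt$ has norm at most $M/a_m$. Lemma~\ref{lem:mom} and the inequality $|a_m-a_n|\leq\max\{a_m,a_n\}$ then give
\[
\sum_{n<m}\left(\frac{a_m/|b_m|}{a_n/|b_n|}\right)^2+\sum_{n>m}\frac{|b_n|^2}{|b_m|^2}\leq M^2.
\]
By~\cite[Proposition 2.3]{BC}, these bounds imply that $(a_n/|b_n|)$ and $(|b_n|)$ uniformly exponentially decay. The system is thus feedback diagonalizable by Theorem~\ref{thm:BC}. So, on $\ell^2$ and for positive $a_n$, the closing question of~\cite{BC} has an affirmative answer.
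\end{remark}

\subsection{Proof of~\ref{C2} and~\ref{C4}}\label{sub:C2}
Let $T=T_k$ satisfy $\|e^{tT}\|\leq M$ for $t\geq0$. The conclusions of \S\ref{sub:C1} apply. Fix $n$ and $R$, let $F$ be the finite set of indices $m\neq n$ with $d(a_m,a_n)\leq R$, and put
\[
\phi(z):=\prod_{m\in F}\frac{z+\bar a_m}{z-a_m}.
\]
We have to bound $|\phi(a_n)|$. Lemma~\ref{lem:mom}, applied to $x(t)=e^{tT}e_n$, says that $\langle\cR_T(a_m)e_n,e_n\rangle=1/(a_m-a_n)$ for $m\in F$. The poles of $\phi$ are simple, so its partial fraction expansion yields
\begin{equation}\label{eq:entry}
\langle\phi(T)e_n,e_n\rangle=\phi(a_n).
\end{equation}

\begin{proof}[Proof of~\ref{C4}]
Suppose that $T^*P+PT\leq0$, and let $\|x\|_P^2:=\langle Px,x\rangle$. For $a\in\C_+$,
\[
\|(T-a)x\|_P^2-\|(T+\bar a)x\|_P^2=-4\re a\,\re\langle PTx,x\rangle\geq0.
\]
Each factor of $\phi(T)$ is thus a contraction for $\|\cdot\|_P$. By~\eqref{eq:entry}, $|\phi(a_n)|^2\leq\|P\|\|P^{-1}\|$.
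\end{proof}

\begin{proof}[Proof of~\ref{C2}]
By Plancherel's theorem, for $\gamma>0$,
\begin{equation}\label{eq:planch}
\int_\R\|\cR_T(\gamma+\ii\omega)x\|^2\,d\omega=2\pi\int_0^\infty e^{-2\gamma t}\|e^{tT}x\|^2\,dt\leq\frac{\pi M^2}{\gamma}\|x\|^2,
\end{equation}
and the same bound holds for $\cR_T(\gamma+\ii\omega)^*$. On $H$, write $\phi(z)=1+\int_0^\infty g(t)e^{tz}\,dt$, where $g$ is a linear combination of the functions $e^{-a_mt}$. Parseval's identity gives
\[
\int_\R\phi'(-\gamma+\ii\omega)\langle\cR_T(\gamma+\ii\omega)^2e_n,e_n\rangle\,d\omega
=2\pi\int_0^\infty t^2e^{-2\gamma t}g(t)\langle e^{tT}e_n,e_n\rangle\,dt.
\]
Multiply by $\gamma$ and integrate over $\gamma>0$. By~\eqref{eq:entry}, the right side becomes $\frac\pi2(\phi(a_n)-1)$. Estimating the left side by the Cauchy--Schwarz inequality and~\eqref{eq:planch}, as in~\cite{BGT}, we obtain
\begin{equation}\label{eq:besov}
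|\phi(a_n)-1|\leq2M^2\int_0^\infty\sup_{\omega\in\R}|\phi'(-\gamma+\ii\omega)|\,d\gamma.
\end{equation}

Replacing $(A,b)$ with $((A-\ii\im a_n)/\alpha_n,\,b/\alpha_n)$ changes neither $M$ nor the distances $d(a_m,a_n)$, so we may assume that $a_n=1$. Then $e^{-R}\leq\alpha_m\leq e^R$ for $m\in F$. Each factor of $\phi$ has modulus at most one on $H$. The product rule and~\eqref{eq:count} therefore give
\[
|\phi'(-\gamma+\ii\omega)|\leq\sum_{m\in F}\frac{2\alpha_m}{(\gamma+\alpha_m)^2}\leq Ce^{2R}\min\{1,\gamma^{-2}\},
\]
while Cauchy's estimate gives $|\phi'(-\gamma+\ii\omega)|\leq1/\gamma$. We use the latter bound for $e^{-2R}\leq\gamma\leq e^{2R}$ and the former elsewhere. The integral in~\eqref{eq:besov} is then at most $4R+C$.
\end{proof}

\subsection{Proof of~\ref{C3}}\label{sub:C3}
In finite dimensions, \ref{C3} says that the trace of $T=T_k$ has nonpositive real part. Here $T$ need not have a trace, and we use Bode's integral in its place. Suppose that $f$ is holomorphic on $\C_+$ and near infinity, with $f(z)=1+\beta/z+O(z^{-2})$ and $\beta$ real. If $f$ has no zero on the line $\re z=\gamma>0$, then
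\begin{equation}\label{eq:bode}
\frac1{2\pi}\int_\R\log|f(\gamma+\ii\omega)|\,d\omega=\frac\beta2+\sum_{f(\zeta)=0,\ \re\zeta>\gamma}(\re\zeta-\gamma).
\end{equation}
When there are no such zeros, this follows by integrating $\log f$ around large half-discs. In general there are finitely many, and one first divides $f$ by the factors $(z-\zeta)/(z+\bar\zeta-2\gamma)$.

Let $h(z):=1-k\cR_A(z)b$ and $S(z):=1+k\cR_T(z)b$. By \S\ref{sub:C1}, the $a_n$ do not accumulate in $\C_+$. On $\C_+\setminus\{a_n\mid n\in\N\}$, the identity $\cR_T=\cR_A+\cR_Abk\cR_T$ yields $h\,k\cR_T=k\cR_A$, and hence
\[
hS=1\qquad\text{and}\qquad k\cR_T=S\,k\cR_A.
\]
Moreover, $S(a_n)=0$: the $n$th coordinate of the equation $(a_n-T)\xi=b$ reads $k\xi=-1$.

The function $f(z):=S(z)\overline{h(-\bar z)}$ is holomorphic on $\C_+$ and near infinity, vanishes at each $a_n$, and has $\beta=2\re(kb)$. Take $\gamma>0$ outside the countable set of real parts of its zeros. For $z=\gamma+\ii\omega$, the resolvent identity gives
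\[
\log|f(z)|\leq|S(z)h(-\bar z)-1|=|S(z)|\,|h(-\bar z)-h(z)|=2\gamma\,|k\cR_T(z)\cR_A(-\bar z)b|.
\]
We have $\int_\R\|\cR_A(-\bar z)b\|^2\,d\omega=\pi\sum_n|b_n|^2/(\gamma+\alpha_n)$. Combining this with~\eqref{eq:bode}, the adjoint form of~\eqref{eq:planch}, and the Cauchy--Schwarz inequality, we find that
\[
\re(kb)+\sum_{\alpha_n>\gamma}(\alpha_n-\gamma)\leq M\|k\|\Bigl(\sum_n\frac{\gamma|b_n|^2}{\gamma+\alpha_n}\Bigr)^{1/2}.
\]
As $\gamma\to0$, the right side tends to zero by dominated convergence. This proves~\ref{C3}.\qed

\section{Proof of Theorem~\ref{thm:lin}}\label{sec:lin}
Fix $\theta\in(0,1)$. Choose $\rho\in(2^\theta,2)$ and $r>1$ with $\rho^r<2$, put $\eta:=\log\rho$, and choose an odd integer $N$ such that
\begin{equation}\label{eq:N}
N\geq\max\{64,\,4\pi/\eta\}\qquad\text{and}\qquad\rho^r<2-2/N.
\end{equation}
In this section, constants depend only on these parameters unless indicated otherwise.

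We place the poles by means of a tree of frequency intervals. Each interval carries a charge, and placing a pole over it spends one unit. A charge $q$ makes the products~\eqref{eq:gain} of size $\rho^q$. Large charges are spent slowly and small ones quickly. As a result, at any one scale, few frequencies have spent much of their charge without having spent all of it. This property will keep the closed loop stable.

A \textit{cell of depth} $j\geq0$ is an interval $I=N^{-j}[l-\frac12,l+\frac12)$ with $l\in\Z$. We denote its center by $\omega_I$ and its length by $|I|$. Since $N$ is odd, $I$ is the union of $N$ cells of depth $j+1$, its \textit{children}. Let $J_j$ be the cell of depth $j$ centered at $0$; we call these cells \textit{central}. Some cells will be \textit{marked}, and we set
\[
s(I):=\#\{g\geq1\mid I\subseteq J_g\},\qquad m(I):=\#\{K\text{ marked}\mid I\subseteq K\},\qquad q(I):=s(I)-m(I).
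\]
The number $q(I)$ is the \textit{charge} of $I$. Marks are assigned by induction on the depth, and no cell of depth $0$ is marked. The rule is as follows.
\begin{quote}
Let $I$ have depth $j-1$. If $q(I)\geq1$ and $2^{q(I)}$ divides $j$, mark the two children of $I$ that are adjacent to its middle child. Otherwise, mark no child of $I$.
\end{quote}
All charges are nonnegative, $q(J_j)=j$, and every marked cell is a noncentral subcell of $J_0$. The letters $K$ and $L$ always denote marked cells. We write $s_j(\omega)$, $m_j(\omega)$, and $q_j(\omega)$ for the values of $s$, $m$, and $q$ on the cell of depth $j$ containing $\omega$. We also put
\[
s_\infty:=\sum_{g\geq1}\one_{J_g},\qquad\chi_j:=\rho^{m_j}\one_{\{q_j>0\}},\qquad\mu_K:=|K|\rho^{q(K)}.
\]
The ensemble is indexed by the marked cells, with
\begin{equation}\label{eq:ens}
a_K:=\frac{\eta}{2\pi}|K|+\ii\omega_K,\qquad b_K:=\mu_K^{1/2}.
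\end{equation}

The first proposition collects the properties of the tree. We denote by $\avg_I$ the mean over $I$.

\begin{proposition}\label{prop:tree}
The following hold:
\begin{enumerate}
\item Both $|s_j(\omega)-s_j(\omega')|$ and $|m_j(\omega)-m_j(\omega')|$ are at most $2+\log_N(1+N^j|\omega-\omega'|)$.
\item If $I$ is a noncentral cell of depth $j$ and $t\in\N$, then $|\{\omega\in I\mid q_{j+t}(\omega)>0\}|\leq N2^{q(I)}|I|/t$. In particular, $\sum_K\one_K=s_\infty$ almost everywhere.
\item $\avg_I\chi_i^r\leq C\rho^{rm(I)}$ for every cell $I$ and every $i\geq0$.
\item $\sum_{K\subsetneq I}\mu_K\leq C|I|\rho^{q(I)}$ for every cell $I$.
\end{enumerate}
\end{proposition}

Item 4 with $I=J_0$ shows that $b\in\ell^2$ and $\sum_K\alpha_K<\infty$. The $a_K$ are bounded and distinct, and they do not accumulate in $\C_+$. Hence the products $\pi_K$ converge absolutely, and so does the Blaschke product
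\[
B(z):=\prod_K\frac{z-a_K}{z+\bar a_K},\qquad z\in\C_+.
\]
Call $z$ a \textit{point of depth} $j$ if either $\re z=N^{-j}$ or $z=a_L$ for some $L$ of depth $j$. For such a point,
\begin{equation}\label{eq:sep}
|z-a_K|\geq c\,(N^{-j}+|K|+|\im z-\omega_K|),\quad\text{whenever }a_K\neq z.
\end{equation}
Indeed, by~\eqref{eq:N}, the real parts of $z$ and $a_K$ differ by a factor of at least two, unless $z=a_L$ and $K$ has the same depth as $L$. In that case, $|\omega_L-\omega_K|\geq|K|$.

\begin{proposition}\label{prop:prod}
The following hold:
\begin{enumerate}
\item $|\pi_K|\asymp\rho^{q(K)}$ for all $K$, and $|B(N^{-j}+\ii\omega)|\asymp\rho^{-q_j(\omega)}$ for all $j\geq1$ and $\omega\in\R$.
\item $\Pi(R)\geq cR^\theta$ for all $R\geq1$.
\end{enumerate}
\end{proposition}

Stability will come from the following weighted inequality.

\begin{proposition}\label{prop:weight}
Let $j\geq1$, $\gamma=N^{-j}$, and $z=\gamma+\ii\omega$. For all $\xi\in\ell^2$,
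\[
\gamma\int_\R|B(z)|^2\Bigl(\sum_K\frac{\mu_K}{|z-a_K|^2}\Bigr)\Bigl|\sum_K\frac{\mu_K^{1/2}\xi_K}{z-a_K}\Bigr|^2d\omega\leq C\|\xi\|^2.
\]
\end{proposition}

We prove the three propositions in \S\ref{sub:tree}--\S\ref{sub:weight}. First, we show how they imply the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Item 2 is part of Proposition~\ref{prop:prod}, and the last assertion then follows from~\ref{C4}. It remains to prove item 1. Put $k:=k^\circ$ and $T:=T_k$. Proposition~\ref{prop:prod} gives $|k_K|\asymp\mu_K^{1/2}$, so $k\in\ell^2$.

\smallskip\noindent\textit{The resolvent.} For $z\in\C_+$ different from all $a_K$, we have
\[
\frac1{B(z)}=1+\sum_K\frac{2\alpha_K\pi_K}{z-a_K}=1-k\cR_A(z)b.
\]
For a finite subfamily of poles, the first equality is a partial fraction expansion. As in~\cite{Chen}, it passes to the limit by dominated convergence, because the partial products of $\pi_K$ are bounded by $|\pi_K|$ and $\sum_K\alpha_K|\pi_K|<\infty$. It follows that $z-T$ is invertible and
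\begin{equation}\label{eq:res}
\cR_T(z)x=\cR_A(z)x+B(z)\bigl(k\cR_A(z)x\bigr)\cR_A(z)b.
\end{equation}
Each $a_L-T$ is invertible as well. It is Fredholm of index zero, so we only check injectivity. If $(a_L-T)x=0$, the coordinate $L$ gives $kx=0$. Then $x$ is a multiple of $e_L$, and $k_L\neq0$ forces $x=0$. Thus the spectrum of $T$ lies in $H$. Since $T$ is bounded, $e^{-\gamma t}e^{tT}$ decays exponentially for each $\gamma>0$, and the equality in~\eqref{eq:planch} is valid.

\smallskip\noindent\textit{Stability.} Let $\gamma=N^{-j}$ with $j\geq1$. By~\eqref{eq:sep}, $\gamma\int_\R\|\cR_A(\gamma+\ii\omega)x\|^2d\omega\leq C\|x\|^2$. Proposition~\ref{prop:weight}, with $\xi_K=k_Kx_K\mu_K^{-1/2}$, gives the same bound for the second term of~\eqref{eq:res}. For $t\geq1$, choose $j$ with $N^{j-1}\leq t<N^j$. Plancherel's theorem then yields
\[
\int_0^t\|e^{\tau T}x\|^2\,d\tau\leq Ct\|x\|^2.
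\]
The transpose of $T$ is obtained by exchanging $b$ and $k$. This preserves the products $b_Kk_K$ and, up to constants, the moduli of the entries. The same estimate therefore holds for the transpose and, by complex conjugation, for $T^*$. Consequently,
\[
t\,|\langle e^{tT}x,y\rangle|=\Bigl|\int_0^t\langle e^{\tau T}x,e^{(t-\tau)T^*}y\rangle\,d\tau\Bigr|\leq Ct\|x\|\|y\|,\quad\text{for }t\geq1,
\]
and $T$ is stable.

\smallskip\noindent\textit{Convergence.} Fix $L$, and let $0<\gamma\leq\alpha_L/2$. We use~\eqref{eq:res} with $x=e_L$, together with the inequality $|B(z)|/|z-a_K|\leq1/|z+\bar a_K|$. With a constant $C_L$ depending on $L$, we obtain
\[
\gamma\int_0^\infty e^{-2\gamma t}\|e^{tT}e_L\|^2\,dt\leq C_L\Bigl(\gamma+\sum_K\frac{\gamma\mu_K}{\gamma+\alpha_K}\Bigr).
\]
The right side tends to zero with $\gamma$, so $\liminf_{t\to\infty}\|e^{tT}e_L\|=0$. Because $T$ is stable, it follows that $e^{tT}e_L\to0$ and then, by density, that $e^{tT}x\to0$ for all $x$.
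\end{proof}

\begin{remark}
The marking rule is symmetric about $\omega=0$. The systems in~\eqref{eq:ens} thus come in complex conjugate pairs, and so do their gains. The ensemble is therefore the complexification of an ensemble of real planar oscillators, and $k^\circ$ is a real feedback for it.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:tree}}\label{sub:tree}
\begin{proof}[Proof of item 1]
We first claim that each of $s$ and $m$ differs by at most one on adjacent cells of equal depth. This is clear at depth $0$ and for cells with a common parent. If the parents differ, then they are adjacent and both cells are outermost children. Such children are neither marked nor central, so they inherit the values of their parents. The claim follows by induction.

Now let $l:=\lceil\log_N(1+N^j|\omega-\omega'|)\rceil$. If $l\leq j$, the cells of depth $j-l$ containing $\omega$ and $\omega'$ are equal or adjacent. Over the next $l$ generations, each count increases by an amount between $0$ and $l$. The differences are thus at most $l+1$. If $l>j$, this bound holds because all the counts lie in $[0,j]$.
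\end{proof}

For items 2 and 3, let $I$ be a noncentral cell of depth $j$, and choose $\omega\in I$ uniformly at random. The function $s$ is constant on the subcells of $I$, so $(q_i(\omega))_{i\geq j}$ is a Markov chain started at $q(I)$. In passing from depth $i-1$ to depth $i$, the chain moves from $g\geq1$ to $g-1$ with probability $p:=2/N$ if $2^g$ divides $i$. In all other cases it does not move.

\begin{proof}[Proof of item 2]
The expected time spent in a state $g\geq1$ is at most $2^g/p$. The expected time to reach $0$ is therefore at most $N2^{q(I)}$, and Markov's inequality gives the estimate. Every $\omega\neq0$ lies in a noncentral cell. Hence $q_i\to0$, that is, $m_i\to s_\infty$, almost everywhere.
\end{proof}

\begin{proof}[Proof of item 3]
If $I$ has depth at least $i$, then $m_i\leq m(I)$ on $I$ and the bound is immediate. Suppose that $I$ is noncentral of depth $j<i$, and let $p_g$ be the supremum over all times of the probability that the chain is in state $g$.

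Let $1\leq g<q(I)$. To be in state $g$ at a given time, the chain must have entered it at a multiple of $2^{g+1}$. Each such entry has probability at most $p\,p_{g+1}$. If $l$ further multiples of $2^{g+1}$ have passed since the entry, then the chain has stayed in $g$ through at least $2l$ multiples of $2^g$. Therefore
\[
p_g\leq p\,p_{g+1}\sum_{l\geq0}(1-p)^{2l}=\frac{p_{g+1}}{2-p}.
\]
Thus $p_g\leq(2-p)^{g-q(I)}$. On the event $q_i=g$, we have $m_i=m(I)+q(I)-g$. By~\eqref{eq:N},
\[
\avg_I\chi_i^r\leq\rho^{rm(I)}\sum_{g=1}^{q(I)}\Bigl(\frac{\rho^r}{2-p}\Bigr)^{q(I)-g}\leq C\rho^{rm(I)}.
\]
Finally, a central cell of depth less than $i$ is the disjoint union of $J_i$ and of noncentral children of central cells. On $J_i$ we have $m_i=0$, and each of the other cells has $m\leq1$. The bound follows from the case just treated.
\end{proof}

\begin{proof}[Proof of item 4]
The marked cells $K\subsetneq I$ containing a point $\omega$ have $s(K)=s_\infty(\omega)$ and pairwise distinct values $m(K)>m(I)$. Hence
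\[
\sum_{K\subsetneq I}\mu_K=\int_I\sum_{K\subsetneq I}\rho^{q(K)}\one_K\leq C\rho^{-m(I)}\int_I\rho^{s_\infty}.
\]
The last integral equals $|I|\rho^{s(I)}$ if $I$ is noncentral. It is at most $|I|\rho^{s(I)}\sum_{l\geq0}(\rho/N)^l$ if $I$ is central.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prod}}\label{sub:prod}
For $z\in\C_+$, we introduce the Green function and the Poisson integral
\[
G_K(z):=\log\Bigl|\frac{z+\bar a_K}{z-a_K}\Bigr|=\frac12\log\Bigl(1+\frac{4\alpha_K\re z}{|z-a_K|^2}\Bigr),\qquad
\cP[f](z):=\frac1\pi\int_\R\frac{f(\omega)\re z}{|z-\ii\omega|^2}\,d\omega.
\]

\begin{proof}[Proof of item 1]
Both assertions follow once we show that, for every point $z$ of depth $j$,
\begin{equation}\label{eq:green}
\Bigl|\sum_{K:\,a_K\neq z}G_K(z)-\eta\,q_j(\im z)\Bigr|\leq C.
\end{equation}
Note that $\re z\asymp N^{-j}$. By~\eqref{eq:sep}, $G_K(z)\leq CN^{-j}|K|(|K|+|\im z-\omega_K|)^{-2}$. The cells of depth $i\leq j$ therefore contribute at most $CN^{i-j}$ to the sum, and these contributions add up to at most $C$.

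Let $K$ have depth $i>j$. By~\eqref{eq:sep}, we have $4\alpha_K\re z/|z-a_K|^2=O(N^{j-i})$, and $|z-a_K|^{-2}=|z-\ii\omega|^{-2}(1+O(N^{j-i}))$ for $\omega\in K$. Since $2\alpha_K=\eta|K|/\pi$, it follows that $G_K(z)=\eta\,\cP[\one_K](z)(1+O(N^{j-i}))$. The numbers $\cP[\one_K](z)$ of a fixed depth sum to at most one, so
\begin{equation}\label{eq:deep}
\sum_{|K|<N^{-j}}\bigl|G_K(z)-\eta\,\cP[\one_K](z)\bigr|\leq C.
\end{equation}
By item 2 of Proposition~\ref{prop:tree}, almost everywhere,
\[
\sum_{|K|<N^{-j}}\one_K=s_\infty-m_j=q_j+\sum_{g>j}\one_{J_g}.
\]
The Poisson integral of the last sum at $z$ is at most $\sum_{g>j}N^{-g}/(\pi\re z)\leq C$. Item 1 of Proposition~\ref{prop:tree} gives $|\cP[q_j](z)-q_j(\im z)|\leq C$. This proves~\eqref{eq:green}.
\end{proof}

\begin{proof}[Proof of item 2]
Choose $\epsilon>0$ with $(1-2\epsilon)\eta\geq\theta\log2$, and let $Q$ be a large integer. There are marked cells of charge $Q$ and of arbitrarily large depth. To find one, descend from $J_{Q+1}$ through outermost children to a depth $j-1$ such that $2^{Q+1}$ divides $j$, and take a marked child $L$.

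Let $E$ be the union of the cells of depth $j$ whose centers are within $C_1|L|$ of $\omega_L$. We fix $C_1$, depending only on $\epsilon$, so that $\cP[\one_E](a_L)\geq1-\epsilon$. By item 1 of Proposition~\ref{prop:tree}, $|q_j-Q|\leq C_2$ on $E$. We take $j>Q+C_2$. Since $q(J_j)=j$, none of the cells forming $E$ is central.

By item 2 of Proposition~\ref{prop:tree}, the set $E':=\{\omega\in E\mid q_{j+t}(\omega)>0\}$ satisfies
\[
\cP[\one_{E'}](a_L)\leq\frac{|E'|}{\pi\alpha_L}\leq\frac{C2^Q}{t}\leq\epsilon
\]
for $t=C_32^Q$, where $C_3$ is a sufficiently large integer. Let $F$ be the family of marked cells $K\subseteq E$ with depth in $(j,j+t]$. On $E\setminus E'$ we have $\sum_{K\in F}\one_K=q_j\geq Q-C_2$. By~\eqref{eq:deep},
\[
\sum_{K\in F}G_K(a_L)\geq\eta(1-2\epsilon)(Q-C_2)-C\geq\theta Q\log2-C.
\]
On the other hand, \eqref{eq:hyp} gives $d(a_K,a_L)\leq t\log N+C\leq C_42^Q$ for $K\in F$. Thus $\Pi(C_42^Q)\geq c\,2^{\theta Q}$ for all large $Q$. Since $\Pi$ is nondecreasing and at least one, item 2 follows.
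\end{proof}

\subsection{Proof of Proposition~\ref{prop:weight}}\label{sub:weight}
Let $\cM$ be the uncentered Hardy--Littlewood maximal operator on $\R$, and let $\cH$ be the maximal truncated Hilbert transform. A weight $v$ is in $A_1$ if $\cM v\leq Cv$ almost everywhere. It is in $A_2$ if $\avg_Jv\cdot\avg_Jv^{-1}\leq C$ for all intervals $J$. We use the following facts.
\begin{enumerate}[label=(W\arabic*),leftmargin=3.25em]
\item\label{W1} For bounded $f$, the weight $1+(\cM f)^{1/r}$ is in $A_1$, with a constant depending only on $r>1$~\cite{CR}.
\item\label{W2} The quotient of two $A_1$ weights is in $A_2$, with constant at most the product of their constants. This is immediate from the definitions.
\item\label{W3} If $\sigma\in A_2$, then $\cM$ and $\cH$ are bounded on $L^2(\sigma)$, with bounds depending only on the $A_2$ constant of $\sigma$~\cite{CF}.
\end{enumerate}

Fix $j\geq1$, and let $z=\gamma+\ii\omega$ with $\gamma=N^{-j}$. For each $K$, let $K'$ be the smallest cell of depth at most $j$ that strictly contains $K$. Then $\gamma\leq|K'|\leq N(\gamma+|K|)$, so~\eqref{eq:sep} implies
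\begin{equation}\label{eq:sep2}
|z-a_K|\geq c\,(|K'|+|\omega-\omega'|),\quad\text{for all }\omega'\in K'.
\end{equation}
For a cell $I$, put $\nu(I):=\sum_{K'=I}\mu_K$. By item 4 of Proposition~\ref{prop:tree},
\begin{equation}\label{eq:nu}
\sum_{I'\subseteq I}\nu(I')\leq C|I|\rho^{q(I)}.
\end{equation}
Furthermore, $\nu(I)=0$ if $q(I)=0$. Indeed, a noncentral cell of charge zero has no marked proper subcell, and $J_0$ has no marked child.

\medskip\noindent\textit{Step 1: a pointwise bound.} We claim that
\begin{equation}\label{eq:point}
\gamma|B(z)|^2\sum_K\frac{\mu_K}{|z-a_K|^2}\leq C\rho^{-s_j(\omega)}\sum_{i=0}^j(4/N)^{j-i}\cM\chi_i(\omega).
\end{equation}
Group the cells $K$ according to the depth $i$ of $K'$. By~\eqref{eq:sep2} and the two properties of $\nu$,
\[
\gamma\sum_K\frac{\mu_K}{|z-a_K|^2}\leq C\sum_{i=0}^jN^{i-j}\int_{\{q_i>0\}}\frac{N^i\rho^{q_i(\omega')}}{(1+N^i|\omega-\omega'|)^2}\,d\omega'.
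\]
Next, $m_j\leq m_i+j-i$ and $s_j\geq s_i$. Item 1 of Proposition~\ref{prop:prod} therefore gives, for every $\omega'$,
\[
\rho^{s_j(\omega)}|B(z)|^2\leq C4^{j-i}\rho^{2m_i(\omega)-s_i(\omega)}\leq C4^{j-i}\rho^{2m_i(\omega')-s_i(\omega')}(1+N^i|\omega-\omega'|)^{1/2}.
\]
The second inequality uses item 1 of Proposition~\ref{prop:tree} and $\rho^3\leq N^{1/2}$. When the last two displays are multiplied, the powers of $\rho$ combine into $\rho^{m_i(\omega')}$. The integral becomes the convolution of $\chi_i$ with $N^i(1+N^i|\cdot|)^{-3/2}$. This kernel is even, decreases away from zero, and has integral $4$, so the convolution is at most $4\cM\chi_i$. This proves~\eqref{eq:point}.

\medskip\noindent\textit{Step 2: an $A_2$ weight.} Fix $0\leq i\leq j$, and put
\[
V:=1+(\cM\chi_i^r)^{1/r},\qquad\sigma:=\rho^{s_j}/V.
\]
With $\delta:=\log_N\rho\in(0,1)$, we have $\rho^{s_j(\omega)}\asymp\min\{\rho^j,\max\{1,|\omega|^{-\delta}\}\}$. The weight $|\omega|^{-\delta}$ is in $A_1$, and its truncations from above and below have uniformly bounded $A_1$ constants. By~\ref{W1} and~\ref{W2}, $\sigma\in A_2$ with a constant independent of $i$ and $j$. We claim that, for every cell $I$,
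\begin{equation}\label{eq:V}
\avg_IV\leq C\rho^{m(I)}.
\end{equation}

Let $J$ be an interval that meets $I$ and has $|J|\geq|I|$. If $|J|\leq1$, then $J$ is covered by a cell $I'\supseteq I$ with $|I'|\leq N|J|$ and its two neighbors. These three cells have $m\leq m(I)+C$, by item 1 of Proposition~\ref{prop:tree}. If $|J|>1$, we use instead that $\chi_i$ vanishes outside $J_0$. In both cases, item 3 of that proposition gives $\avg_J\chi_i^r\leq C\rho^{rm(I)}$. Let $3I$ be the union of $I$ and its two neighbors. It follows that, on $I$,
\[
\cM\chi_i^r\leq\cM(\chi_i^r\one_{3I})+C\rho^{rm(I)}.
\]
By the weak $(1,1)$ inequality and the case $J=3I$, the right side is at most $C\rho^{rm(I)}$ on at least half of $I$. Since $V\in A_1$, its mean over $I$ is at most $C$ times its essential infimum there. This proves~\eqref{eq:V}.

If $I$ has depth at most $j$, then $s_j\geq s(I)$ on $I$. The Cauchy--Schwarz inequality, \eqref{eq:V}, and~\eqref{eq:nu} now give
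\[
\int_I\sigma\geq\frac{\rho^{s(I)}|I|}{\avg_IV}\geq c|I|\rho^{q(I)}\geq c\sum_{I'\subseteq I}\nu(I').
\]
Let $g\geq0$ be measurable. Apply this inequality to the maximal cells of depth at most $j$ on which $\inf g>t$, and integrate over $t>0$. We obtain
\begin{equation}\label{eq:embed}
\sum_K\mu_K\inf_{K'}g=\sum_I\nu(I)\inf_Ig\leq C\int_\R g\,\sigma.
\end{equation}

\medskip\noindent\textit{Step 3: duality.} Let $\psi$ be bounded with compact support, and put $\psi_K:=\int_\R\psi(\omega)(z-a_K)^{-1}d\omega$. Fix $\omega'\in K'$. By~\eqref{eq:sep2}, the kernel $(z-a_K)^{-1}$ has modulus at most $C/|K'|$. For $|\omega-\omega'|>|K'|$, it differs from $(\ii(\omega-\omega'))^{-1}$ by at most $C|K'|/|\omega-\omega'|^2$. Therefore
\[
|\psi_K|\leq C\inf_{K'}(\cM\psi+\cH\psi).
\]
By~\eqref{eq:embed} and~\ref{W3}, $\sum_K\mu_K|\psi_K|^2\leq C\int|\psi|^2\sigma$. The function $f(\omega):=\sum_K\mu_K^{1/2}\xi_K/(z-a_K)$ thus satisfies
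\[
\Bigl|\int_\R f\psi\Bigr|=\Bigl|\sum_K\xi_K\mu_K^{1/2}\psi_K\Bigr|\leq C\|\xi\|\|\psi\|_{L^2(\sigma)}.
\]
It follows that $\int|f|^2\sigma^{-1}\leq C\|\xi\|^2$. H\"older's inequality gives $\cM\chi_i\leq V$, so
\[
\int_\R|f|^2\rho^{-s_j}\cM\chi_i\leq C\|\xi\|^2,
\]
with $C$ independent of $i$ and $j$. Multiplying by $(4/N)^{j-i}$, summing over $i$, and using~\eqref{eq:point} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:nonlin}}\label{sec:nonlin}
The ensemble will consist of blocks of increasingly slow systems. An input that brings a slow block to rest has large energy. It leaves the faster blocks nearly undisturbed if that energy is spread evenly over time. The first proposition provides inputs of this kind, through a nonlinear procedure.

\begin{proposition}\label{prop:flat}
There is an absolute constant $C_0\geq1$ such that, for every sufficiently large multiple $\tau$ of $6$, some set $\Lambda$ of at least $\tau/2$ integers in $[-\tau/2,\tau/2)$ has the following property. For each $\zeta\in\C^\Lambda$, there is a continuous function $u$ on $[0,\infty)$, vanishing outside $[0,\tau]$, such that
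\[
\tau^{-1/2}\int_0^\tau e^{-(1+2\pi\ii l)t/\tau}u(t)\,dt=\zeta_l,\quad\text{for all }l\in\Lambda,
\]
and
\[
\|u\|_{L^2}\leq C_0\|\zeta\|,\qquad\|u\|_{L^\infty}\leq C_0\Bigl(\frac{\log^5\tau}{\tau}\Bigr)^{1/2}\|\zeta\|.
\]
\end{proposition}

Put $\beta:=1/(8C_0+1)$, and let $\tau_j:=((j+j_0)!)^6$ for $j\geq0$. We choose $j_0$ so large that Proposition~\ref{prop:flat} applies to every $\tau_j$, giving a set $\Lambda_j$, and that $(j+j_0)^6\geq\beta^{-4}\log^5\tau_j$ for all $j\geq1$. Since $\tau_j/\tau_{j-1}=(j+j_0)^6$, we have
\begin{equation}\label{eq:tau}
\frac{\tau_i\log^5\tau_j}{\tau_j}\leq\beta^{4(j-i)},\quad\text{for }0\leq i<j.
\end{equation}
The ensemble is indexed by the pairs $(j,l)$ with $j\geq1$ and $l\in\Lambda_j$, and is given by
\[
a_{j,l}:=\frac{1+2\pi\ii l}{\tau_j},\qquad b_{j,l}:=\frac{\beta^j}{\sqrt{\tau_j}}.
\]
Then $|a_{j,l}|\leq1+\pi$ and $\|b\|^2\leq\sum_j\beta^{2j}<\infty$. The indices with first entry $j$ form \textit{block} $j$, and $x_{[j]}$ denotes the restriction of $x\in\ell^2$ to this block.

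The state of the controller will be a planned motion. Let $Z$ be the space of continuous maps $w=(y,v):[0,\infty)\to\ell^2\times\C$ that tend to zero at infinity and satisfy $\dot y=Ay+bv$. With the supremum norm, $Z$ is a Banach space. The left shifts form a $C_0$-semigroup $e^{tL}$ of contractions on $Z$, and $e^{tL}w\to0$ for each $w\in Z$. We define bounded linear maps by
\[
Ew:=y(0),\qquad Dw:=v(0).
\]

\begin{proposition}\label{prop:onto}
The map $E:Z\to\ell^2$ is surjective.
\end{proposition}

The two propositions are proved in \S\ref{sub:flat} and \S\ref{sub:onto}. We first deduce the theorem.

\begin{proof}[Proof of item 1]
By the Bartle--Graves theorem~\cite{BG,Mic}, a bounded linear surjection between Banach spaces has a continuous, positively homogeneous right inverse that is bounded on the unit ball. Let $\Gamma:\ell^2\to Z$ be such a right inverse of $E$, and set
\[
\Phi(x,w):=\Gamma\bigl((A+1)(x-Ew)\bigr).
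\]
By the definition of $Z$, every $w\in Z$ satisfies $Ee^{tL}w=e^{tA}Ew+\int_0^te^{(t-s)A}bDe^{sL}w\,ds$. Hence, by Fubini's theorem, if $g$ is continuous and $w(t)$ is a mild solution of $\dot w=Lw+g$, then
\begin{equation}\label{eq:Ew}
\frac{d}{dt}Ew=AEw+bDw+Eg.
\end{equation}
For a mild solution of~\eqref{eq:dyn}, the error $\Delta:=x-Ew$ therefore obeys $\dot\Delta=A\Delta-(A+1)\Delta=-\Delta$. By homogeneity, $\Phi(x(t),w(t))=e^{-t}g_0$, where $g_0:=\Phi(x(0),w(0))$. Thus
\[
w(t)=e^{tL}w(0)+\int_0^te^{-s}e^{(t-s)L}g_0\,ds,\qquad x(t)=Ew(t)+e^{-t}\Delta(0).
\]
This proves uniqueness. Conversely, by~\eqref{eq:Ew}, these formulas define a mild solution. The stated bound holds because $e^{tL}$ is a contraction and $\|g_0\|_Z\leq C\|\Delta(0)\|$. Convergence to zero follows from $e^{tL}w\to0$ and dominated convergence.
\end{proof}

\begin{proof}[Proof of item 2]
Suppose that such a linear map exists. Then $x(t)=U(t)x(0)$ for linear operators $U(t)$ of norm at most $M$. Let $U_{nm}(t)$ be their entries, and fix an index $n$ in block $1$. For $m$ in block $j\geq2$, Lemma~\ref{lem:mom} with $x(0)=e_m$ and the Cauchy--Schwarz inequality give
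\[
|b_n|^2\beta^{-2j}\tau_j=\Bigl|(a_m-a_n)\int_0^\infty e^{-a_mt}U_{nm}(t)\,dt\Bigr|^2\leq C\tau_j\int_0^\infty e^{-t/\tau_j}|U_{nm}(t)|^2\,dt.
\]
We sum over block $j$, which has at least $\tau_j/2$ indices. Each row of $U(t)$ has norm at most $M$, so
\[
\tfrac12|b_n|^2\beta^{-2j}\tau_j^2\leq CM^2\tau_j^2.
\]
This is false for large $j$.
\end{proof}

\begin{proof}[Proof of item 3]
The real parts of the poles in each block sum to at least $1/2$, so $\sum_m\alpha_m=\infty$. Fix $n$ in block $1$. For $m\neq n$,
\[
\log\Bigl|\frac{a_n+\bar a_m}{a_n-a_m}\Bigr|=-\frac12\log\Bigl(1-\frac{4\alpha_n\alpha_m}{|a_n+\bar a_m|^2}\Bigr)\geq c\,\alpha_m.
\]
If $m$ is in block $j\geq2$, then~\eqref{eq:hyp} gives $d(a_m,a_n)\leq\log\tau_j+C\leq Cj\log j$. Hence $\log\Pi(Cj\log j)\geq c(j-1)$ for all $j\geq2$. The claim follows because $\Pi$ is nondecreasing.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flat}}\label{sub:flat}
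For $v\in\C^\tau$, let $\hat v_l:=\tau^{-1/2}\sum_{p=0}^{\tau-1}v_pe^{-2\pi\ii lp/\tau}$, where $-\tau/2\leq l<\tau/2$. We use the following consequence of the uncertainty principle for random partial Fourier matrices; see~\cite[Theorems 3.1 and 4.3]{LV}, which rest on~\cite{RV}. There is an absolute constant $\kappa\in(0,1)$ such that, for every large multiple $\tau$ of $6$, some set $\Lambda$ of at least $\tau/2$ frequencies satisfies
\begin{equation}\label{eq:UP}
\|\hat v|_\Lambda\|\leq\kappa\|v\|\quad\text{whenever $v$ has at most $\tau/\log^5\tau$ nonzero entries.}
\end{equation}
A random set of density $2/3$ has these properties with positive probability.

We follow the truncation argument of~\cite{LV}. Put $\epsilon:=(\log^5\tau/\tau)^{1/2}$. Extend $\zeta$ by zero, take its inverse Fourier transform, and replace the entries of modulus greater than $\epsilon\|\zeta\|$ with zeros. At most $\epsilon^{-2}$ entries are changed. By~\eqref{eq:UP}, the resulting vector $v'$ satisfies
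\[
\|v'\|\leq\|\zeta\|,\qquad\|v'\|_{\ell^\infty}\leq\epsilon\|\zeta\|,\qquad\|\zeta-\widehat{v'}|_\Lambda\|\leq\kappa\|\zeta\|.
\]
Repeating this step on the residual and summing, we obtain a vector $v$ with $\hat v|_\Lambda=\zeta$, $\|v\|\leq\|\zeta\|/(1-\kappa)$, and $\|v\|_{\ell^\infty}\leq\epsilon\|\zeta\|/(1-\kappa)$.

To pass to continuous time, let $\varphi(t):=\sin(\pi t)\one_{[0,1]}(t)$ and $\hat\varphi(\omega):=\int_\R\varphi(t)e^{-\ii\omega t}dt$. For $|\omega|\leq\pi$,
\[
|\hat\varphi(\omega)|=\int_{-1/2}^{1/2}\cos(\pi t)\cos(\omega t)\,dt\geq\frac12.
\]
Construct $v$ as above for the data $\zeta_l/\hat\varphi(2\pi l/\tau)$. The function $u(t):=e^{t/\tau}\sum_pv_p\varphi(t-p)$ then has all the required properties, with $C_0=2e/(1-\kappa)$.\qed

\subsection{Proof of Proposition~\ref{prop:onto}}\label{sub:onto}
For a continuous function $u$ with compact support in $[0,\infty)$, define
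\[
y^u(t):=\int_0^\infty e^{-sA}b\,u(t+s)\,ds.
\]
Then $(y^u,-u)\in Z$. To estimate block $i$ of $y^u(t)$, split the integral over the intervals $[p\tau_i,(p+1)\tau_i]$, $p\geq0$, and apply Bessel's inequality on each. Since $\sum_pe^{-p}\leq2$, we obtain
\begin{equation}\label{eq:bessel}
\|y^u(t)_{[i]}\|\leq2\beta^i\min\bigl\{\|u\|_{L^2},\ \tau_i^{1/2}\|u\|_{L^\infty}\bigr\}.
\end{equation}

Let $\xi\in\ell^2$ have finitely many nonzero entries. For each $j$, apply Proposition~\ref{prop:flat} with $\tau=\tau_j$ and $\zeta=\beta^{-j}\xi_{[j]}$. This gives a function $u_j$ with $y^{u_j}(0)_{[j]}=\xi_{[j]}$. In~\eqref{eq:bessel}, we use the $L^2$ bound on $u_j$ when $i\geq j$, and the $L^\infty$ bound together with~\eqref{eq:tau} when $i<j$. It follows that
\[
\|y^{u_j}(t)_{[i]}\|\leq2C_0\beta^{|i-j|}\|\xi_{[j]}\|,\quad\text{for all }i,j\geq1\text{ and }t\geq0.
\]
Also, \eqref{eq:tau} with $i=0$ gives $\|u_j\|_{L^\infty}\leq C_0\beta^j\|\xi_{[j]}\|$. Put $u:=\sum_ju_j$ and $w:=(y^u,-u)$. By Young's convolution inequality in the block index,
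\[
\|w\|_Z\leq C\|\xi\|\qquad\text{and}\qquad\|Ew-\xi\|\leq\frac{4C_0\beta}{1-\beta}\|\xi\|=\frac12\|\xi\|.
\]
Truncating an arbitrary $\xi\in\ell^2$, we find $w\in Z$ with $\|w\|_Z\leq C\|\xi\|$ and $\|Ew-\xi\|\leq\frac34\|\xi\|$. Applying this repeatedly to the residual produces an absolutely convergent series in $Z$ whose sum is mapped to $\xi$ by $E$.\qed

\section{Conclusion}
For single-input ensembles of unstable scalar systems on $\ell^2$, with complex poles allowed, the admissible density of the poles depends on the controller. Ackermann's truncated products must be bounded for feedback diagonalization and for quadratic stabilization. They can grow at most linearly for static linear feedback, and at most exponentially for arbitrary controls. Theorems~\ref{thm:lin} and~\ref{thm:nonlin} nearly attain the last two rates. They show that a theory of stabilizability for these ensembles cannot be reduced to diagonalization, to coercive quadratic Lyapunov functions, or to linear controllers.

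Our conditions are necessary, and they do not characterize the stabilizable pairs $(A,b)$. We also do not know whether $\theta=1$ is possible in Theorem~\ref{thm:lin}, or whether the factor $\log R$ can be removed from Theorem~\ref{thm:nonlin}. Finally, our nonlinear controller has an infinite-dimensional internal state. Can every open-loop stabilizable ensemble be stabilized by a static nonlinear feedback?

\end{document}
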